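# Optimal real-shift iteration methods for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A=W+\mathrm iT$, where $W$ is real symmetric positive definite with condition number $\kappa$ and $T$ is real symmetric positive semidefinite. The modified HSS (MHSS) iteration needs two real solves per step, and its best worst-case convergence factor is $\sigma_\star=\sqrt{\kappa+1}/(\sqrt\kappa+1)$. Given the extreme eigenvalues of $W$, we construct an iteration that needs one solve with $\alpha I+T$ and one product with $W$ per step, and whose factor is
$$\varphi_\star=\frac{\sqrt{\kappa^2+6\kappa+1}-2\sqrt\kappa}{\kappa+1}<\sigma_\star^2 .$$
In the worst case over $T$ and over the dimension, no deterministic method that accesses $T$ through products and through solves with positive shifts has a smaller factor per solve. A second iteration keeps the two solves of MHSS, needs no spectral information, and has spectral radius below the MHSS bound for every $\alpha>0$.

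**Keywords** Complex symmetric matrix · Modified HSS iteration · Real shift · Convergence analysis · Optimal convergence factor

**Mathematics Subject Classification** 65F10 · 65F50 · 65Y20

## 1 Introduction

This paper concerns the linear system
$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\qquad b\in\mathbb C^n. \tag{1}$$
Throughout, $W$ and $T$ are real and symmetric, $W$ is positive definite and $T$ is positive semidefinite. They need not commute. We write $x_\star$ for the solution, $\gamma_{\min}$ and $\gamma_{\max}$ for the extreme eigenvalues of $W$, and $\kappa=\gamma_{\max}/\gamma_{\min}$. For positive semidefinite $E$ we put $\|x\|_E=(x^*Ex)^{1/2}$.

The HSS iteration of Bai, Golub and Ng [3] solves (1) with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, but each step involves the complex matrix $\alpha I+\mathrm iT$. Bai, Benzi and Chen [1] removed this matrix as follows.

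**The MHSS iteration method.** Fix $\alpha>0$ and $x^{(0)}\in\mathbb C^n$, and for $k\ge0$ solve
$$\begin{cases}(\alpha I+W)x^{(k+\frac12)}=(\alpha I-\mathrm iT)x^{(k)}+b,\\ (\alpha I+T)x^{(k+1)}=(\alpha I+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases}$$

Their main result [1, Theorem 2.1 and Corollary 2.1] bounds the spectral radius of this iteration by
$$\sigma(\alpha)=\max_{\lambda\in\mathrm{sp}(W)}\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda}<1. \tag{2}$$
The minimum of the bound is $\sigma_\star$, attained at $\alpha_\star=\sqrt{\gamma_{\min}\gamma_{\max}}$. Equality holds for suitable diagonal $W$ and $T$, so a better bound that is uniform in $T$ requires a different iteration.

Later work includes preconditioned [2], two-parameter [5], lopsided [8] and minimum residual [15] variants. The preconditioned method replaces $I$ by a positive definite matrix $V$, and satisfies (2) with $V^{-1}W$ in place of $W$. Taking $V=W$ gives the factor $\sqrt2/2$, which Chebyshev acceleration reduces further (see [11]). This choice requires solves with a combination of $W$ and $T$, whereas we study methods that solve with the two matrices separately. Chen and Wei [4] showed that the $\sqrt\kappa$ behaviour of HSS can be kept without solving with $W$, but their scheme still solves with the shifted skew-Hermitian part.

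We determine the best factor that real shifts allow when $\gamma_{\min}$ and $\gamma_{\max}$ are known and $T$ is only known to be semidefinite. It is
$$\varphi_\star=\sqrt{1+\delta_\star^2}-\delta_\star,\qquad \delta_\star=\frac{2\sqrt\kappa}{\kappa+1}. \tag{3}$$
A stationary iteration with one real solve per step attains it. Since $\varphi_\star<\sigma_\star^2$, the worst-case asymptotic number of solves per digit is less than a quarter of that of MHSS, for every $\kappa$. The matching lower bound holds for deterministic methods in sufficiently large dimension. It allows adaptively chosen positive shifts, any prescribed number of products with $T$, and arbitrary operations with $W$. We know of no earlier real-shift method that attains (3) for $\kappa>1$, and of no earlier matching lower bound.

Several ideas are borrowed. The energy identity in Sect. 2 is the reflection argument behind the Eyre–Milton scheme [6], applied to a new splitting of $A$ into three semidefinite terms. Milton [9] also uses spectral bounds to accelerate that scheme. Rotating the system amounts to using a complex HSS parameter, as in Gu [7]. The parameters were found by the interpolation approach to algorithm design of [13], although the proofs do not use it. The lower bound uses the adversary technique of Nemirovsky [10] and of Woodworth and Srebro [12], whose chains for proximal oracles give lower bounds of order $\sqrt\kappa$. To reach the exact constant we adapt each link of the chain to the current shift, in the spirit of cascade network synthesis [14].

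Section 2 presents the optimal iteration, and Sect. 3 proves its optimality. Section 4 gives an unconditionally convergent variant. Implementation is discussed in Sect. 5, and Sect. 6 concludes.

## 2 The averaged MHSS iteration method

Let $\alpha>0$ and $s\ge1$ satisfy
$$\mathrm{sp}(W)\subset[\alpha/s,\ \alpha s]. \tag{4}$$
Define the positive semidefinite matrices
$$E_0=T,\qquad E_1=\frac{\alpha sI-W}{s-s^{-1}},\qquad E_2=\frac{W-\alpha s^{-1}I}{s-s^{-1}},$$
with $E_1=E_2=\frac\alpha2I$ if $s=1$. With $(c_0,c_1,c_2)=(\mathrm i,s^{-1},s)$ we have
$$A=\sum_{j=0}^2c_jE_j,\qquad P:=\alpha I+T=\sum_{j=0}^2E_j,\qquad W=c_1E_1+c_2E_2 .$$
Put
$$\delta=\frac{2s}{1+s^2},\qquad \varphi=\sqrt{1+\delta^2}-\delta,\qquad \omega=\frac{1+\mathrm i\delta}{\sqrt{1+\delta^2}},\qquad r_j=\frac{c_j-\omega}{c_j+\omega}.$$
The method applies each $E_j$ to its own running average $z_j$ of the iterates. We call it the one-solve *averaged MHSS* (AMHSS1) iteration.

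**The AMHSS1 iteration method.** Choose $x^{(0)}\in\mathbb C^n$ and set $z_0^{(0)}=z_1^{(0)}=z_2^{(0)}=x^{(0)}$. For $k\ge0$ compute
$$\begin{cases}\omega(\alpha I+T)x^{(k+1)}=b+\sum_{j=0}^2(\omega-c_j)E_jz_j^{(k)},\\[2pt] z_j^{(k+1)}=r_jz_j^{(k)}+(1-r_j)x^{(k+1)},\qquad j=0,1,2.\end{cases} \tag{5}$$

The iteration matrix is the linear part of the map that updates $(z_0,z_1,z_2)$. We also consider the optional final output
$$\widehat x^{(k)}=W^{-1}\big(c_1E_1z_1^{(k)}+c_2E_2z_2^{(k)}\big).$$

**Theorem 2.1** *Let $W$ and $T$ be as in (1), and let (4) hold. Then every eigenvalue of the AMHSS1 iteration matrix has modulus $\varphi<1$. Moreover, for every $x^{(0)}$ and every $k\ge0$,*
$$\|x^{(k)}-x_\star\|_{\alpha I+T}\le(1+s)\,\varphi^k\,\|x^{(0)}-x_\star\|_{\alpha I+T}, \tag{6}$$
$$\|\widehat x^{(k)}-x_\star\|_W\le\varphi^k\,\|x^{(0)}-x_\star\|_{W+\delta T}. \tag{7}$$

*Proof* Let $(a_0,a_1,a_2)=(\delta,s^{-1},s)$. For each $j$ we have $1+|c_j|^2=2a_j/\delta$ and $\mathrm{Re}(c_j\bar\omega)=a_j/\sqrt{1+\delta^2}$. Hence
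$$|c_j\pm\omega|^2=2a_j\Big(\frac1\delta\pm\frac1{\sqrt{1+\delta^2}}\Big),\qquad |r_j|^2=\frac{\sqrt{1+\delta^2}-\delta}{\sqrt{1+\delta^2}+\delta}=\varphi^2. \tag{8}$$

The choice $x=z_0=z_1=z_2=x_\star$ is a fixed point of (5). Set
$$e^{(k)}=x^{(k)}-x_\star,\qquad w_j^{(k)}=\frac{c_j+\omega}{2\omega}\big(z_j^{(k)}-x_\star\big).$$
Since $1-r_j=2\omega/(c_j+\omega)$, the errors satisfy
$$Pe^{(k+1)}=-2\sum_jr_jE_jw_j^{(k)},\qquad w_j^{(k+1)}=r_jw_j^{(k)}+e^{(k+1)}. \tag{9}$$
Let $\mathcal E_k=\sum_j\|w_j^{(k)}\|_{E_j}^2$ and abbreviate $e=e^{(k+1)}$. Expanding the squares and using (8) and (9), we obtain
$$\mathcal E_{k+1}=\varphi^2\mathcal E_k+2\,\mathrm{Re}\Big(e^*\sum_jr_jE_jw_j^{(k)}\Big)+e^*Pe=\varphi^2\mathcal E_k. \tag{10}$$

The first equation in (9) and the Cauchy–Schwarz inequality give
$$\|e^{(k+1)}\|_P\le2\varphi\,\mathcal E_k^{1/2}=2\varphi^{k+1}\mathcal E_0^{1/2}.$$
Since $|c_j+\omega|\le1+s$, we also have $2\mathcal E_0^{1/2}\le(1+s)\|e^{(0)}\|_P$. This proves (6).

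By (8), $\mathcal E_k$ is a fixed positive multiple of $\sum_ja_j\|z_j^{(k)}-x_\star\|_{E_j}^2$. As $\sum_ja_jE_j=W+\delta T$, identity (10) yields
$$\sum_ja_j\|z_j^{(k)}-x_\star\|_{E_j}^2=\varphi^{2k}\|e^{(0)}\|_{W+\delta T}^2 .$$
For $\widehat e=\widehat x^{(k)}-x_\star$ it follows that
$$\|\widehat e\|_W^2=\sum_{j=1}^2a_j\,\widehat e^{\,*}E_j(z_j^{(k)}-x_\star)\le\|\widehat e\|_W\,\varphi^k\|e^{(0)}\|_{W+\delta T},$$
which is (7).

Finally, (10) holds for arbitrary $(w_0,w_1,w_2)$. Let this triple be an eigenvector of the recursion (9), with eigenvalue $\zeta$. If $\sum_j\|w_j\|_{E_j}^2>0$, then $|\zeta|=\varphi$ by (10). Otherwise $E_jw_j=0$ for all $j$, so $e=0$ and $\zeta w_j=r_jw_j$ for all $j$. Then $\zeta$ is one of the $r_j$, and again $|\zeta|=\varphi$. □

**Corollary 2.1** *For $\alpha>0$, take $s=\max\{\gamma_{\max}/\alpha,\ \alpha/\gamma_{\min}\}$. Then $\varphi<\sigma(\alpha)^2$. The factor $\varphi$ is smallest for $\alpha=\alpha_\star$, where it equals $\varphi_\star$. For $\kappa>1$,*
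$$0<\varphi_\star-\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<\frac{4\sqrt\kappa}{\kappa^2-1}. \tag{11}$$

*Proof* The quotient in (2) is an increasing function of $\max\{\lambda/\alpha,\alpha/\lambda\}$. Therefore
$$\sigma(\alpha)^2=\frac{1+s^2}{(1+s)^2}=\frac1{1+\delta}>\frac1{\sqrt{1+\delta^2}+\delta}=\varphi .$$
The factor $\varphi$ increases with $s$, and the least value $s=\sqrt\kappa$ occurs at $\alpha_\star$. The derivative of $t\mapsto\sqrt{1+t^2}-t$ lies in $(-1,0)$ for $t>0$. At $t=2\sqrt\kappa/(\kappa-1)$ this function equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Comparing with $t=\delta_\star$ gives (11). □

Thus one real solve achieves the HSS factor up to $O(\kappa^{-3/2})$. The next section shows that the remaining gap cannot be closed.

## 3 Optimality of the convergence factor

A *real-shift method of type $(k,\ell)$* is a deterministic procedure that is given $W$ and $b$ in full and learns about $T$ only through

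- at most $k$ solves $u\mapsto(\beta I+T)^{-1}u$ with $\beta>0$, and
- at most $\ell$ products $u\mapsto Tu$.

It then returns a vector $x$. The order of the calls, the shifts, the vectors $u\in\mathbb C^n$ and the output may depend in any way on the earlier answers. The class contains MHSS, its two-parameter and minimum residual variants with $V=I$, and GMRES with the MHSS preconditioner.

**Theorem 3.1** *Let $0<\gamma_{\min}\le\gamma_{\max}$, let $k,\ell\ge0$, and let $n\ge8(k+\ell)+12$ be even. Put $W=\mathrm{diag}(\gamma_{\min}I_{n/2},\gamma_{\max}I_{n/2})$. For every real-shift method of type $(k,\ell)$ and every $\varepsilon>0$, there are a real symmetric positive semidefinite $T$ and a vector $b\ne0$ such that the output satisfies*
$$\|x-x_\star\|_2\ge(1-\varepsilon)\varphi_\star^k\|x_\star\|_2,\qquad \|x-x_\star\|_W\ge(1-\varepsilon)\varphi_\star^k\|x_\star\|_W ,$$
*and such that $\|x_\star\|_T^2=\delta_\star\|x_\star\|_W^2$.*

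We build $T$ as a chain with one link for each call. Each link passes on a prescribed part of the solution but blocks the call for which it is designed. A link is a Hermitian matrix acting on $\mathbb C\oplus\mathbb C^2\oplus\mathbb C$.

**Lemma 3.1** *Let $y,y^+\in\mathbb C$ and $p,q\in\mathbb C^2$, and suppose that $g=y-y^++p^*q$ is real and positive. Then there is a positive semidefinite $Q\in\mathbb C^{4\times4}$ with*
$$Q(1,p,1)=(y,q,-y^+). \tag{12}$$
*Moreover, either one of the following properties can be imposed in addition.*

(a) *If $p\ne0$, then $Q(1,0,0)=(h,q',0)$ for some $h>0$ and $q'\in\mathbb C^2$.*

(b) *If $\beta>0$ and $|y|+|y^+|<g+\|p\|_2\|q\|_2$, then $Q(1,p',0)=(h,-\beta p',0)$ for some $h>0$ and $p'\in\mathbb C^2$.*

*Proof* If $U$ and $Y$ have the same size and $G=U^*Y$ is Hermitian positive definite, then $Q=YG^{-1}Y^*$ is positive semidefinite and $QU=Y$. We take the prescribed arguments as the columns of $U$ and their images as the columns of $Y$. For (12) alone, $G=g>0$.

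In case (a),
$$G=\begin{pmatrix}g&h+p^*q'\\ y&h\end{pmatrix}.$$
It suffices to choose $h>|y|^2/g$ and then $q'$ with $h+p^*q'=\bar y$.

In case (b), consider the vectors $f=(\sqrt g,\sqrt\beta\,p)$ and $f'=(\sqrt g,-q/\sqrt\beta)$ in $\mathbb C^3$. They satisfy
$$f^*f'=y-y^+,\qquad L:=\|f\|_2\|f'\|_2\ge g+\|p\|_2\|q\|_2>|y|+|y^+| .$$
So their Gram determinant $D=L^2-|y-y^+|^2$ is positive. For real $h$, let $t$ be the shortest vector with $t^*f=h$ and $t^*f'=y$. Inverting the Gram matrix gives
$$D\|t\|_2^2=\|f'\|_2^2h^2+\|f\|_2^2|y|^2-2h\,\mathrm{Re}\big((y-y^+)\bar y\big),$$
and hence
$$D\big(\|t\|_2^2-h\big)=\|f'\|_2^2h^2-\big(L^2+|y|^2-|y^+|^2\big)h+\|f\|_2^2|y|^2 .$$
Since $L-|y|>|y^+|$, we have $L^2+|y|^2-|y^+|^2>2L|y|$. This quadratic in $h$ is therefore negative at its vertex, which is positive. Fix this $h$ and write $t=(\bar\psi/\sqrt g,\sqrt\beta\,p')$. The three properties of $t$ read
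$$\psi+\beta p'^*p=h,\qquad \psi-p'^*q=y,\qquad |\psi|^2/g+\beta\|p'\|_2^2<h .$$
They show that
$$G=\begin{pmatrix}g&h-\beta p^*p'\\ y+p'^*q&h-\beta\|p'\|_2^2\end{pmatrix}=\begin{pmatrix}g&\bar\psi\\ \psi&h-\beta\|p'\|_2^2\end{pmatrix}$$
is Hermitian positive definite. □

To join links $Q_0,\dots,Q_N$, take scalar variables $\xi_0,\dots,\xi_{N+1}$ and blocks $x_0,\dots,x_N\in\mathbb C^2$. Let $Q_j$ act on $(\xi_j,x_j,\xi_{j+1})$, and put $\mathcal Q=\sum_jQ_j$. Eliminate $\xi$ through the generalized Schur complement
$$S=\mathcal Q_{xx}-\mathcal Q_{x\xi}\mathcal Q_{\xi\xi}^\dagger\mathcal Q_{\xi x}.$$
Because $\mathcal Q$ is positive semidefinite, so is $S$, and the range of $\mathcal Q_{\xi x}$ lies in that of $\mathcal Q_{\xi\xi}$. Consequently
$$Sx=w\iff\mathcal Q(\xi,x)=(0,w)\ \text{ for some }\xi. \tag{13}$$

**Lemma 3.2** *Let each positive semidefinite $Q_j$ satisfy (12) with the data $y_j,y_{j+1},p_j,q_j$, where $y_0=y_{N+1}=0$. Then $S(p_0,\dots,p_N)=(q_0,\dots,q_N)$.*

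*Further, let $j\ge1$ and let $u$ vanish in the blocks $j,\dots,N$. If $Q_j$ has property (a), then $Su$ vanishes in the blocks after $j$ and does not depend on $Q_{j+1},\dots,Q_N$. If $Q_j$ has property (b), the same holds for $(\beta I+S)^{-1}u$.*

*Proof* For the first assertion, apply (13) with all $\xi_j=1$. The contributions $-y_j$ and $y_j$ of adjacent links cancel.

For the second, form the positive semidefinite matrix $\mathcal Q'$ in the variables $\xi_0,\dots,\xi_j,x_0,\dots,x_{j-1}$ by adding $h$ to the $(\xi_j,\xi_j)$ entry of $Q_0+\dots+Q_{j-1}$. Let $S'$ be its Schur complement, and let $u'$ consist of the blocks $0,\dots,j-1$ of $u$.

In case (b), put $x'=(\beta I+S')^{-1}u'$ and choose $\xi'$ with $\mathcal Q'(\xi',x')=(0,S'x')$. Extend $(\xi',x')$ to $(\xi,x)$ by setting $x_j=\xi_jp'$ and all later variables to zero. The link $Q_j$ then contributes $(h\xi_j,-\beta x_j,0)$, and the later links contribute nothing. Hence $\mathcal Q(\xi,x)=(0,u-\beta x)$, so $x=(\beta I+S)^{-1}u$ by (13).

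In case (a), put $x'=u'$, choose $\xi'$ in the same way, and extend by zeros. This gives $Su=(S'u',\xi_jq',0,\dots,0)$. Neither construction uses the later links. □

*Proof of Theorem 3.1* After scaling, we may assume $\gamma_{\min}=s^{-1}$ and $\gamma_{\max}=s=\sqrt\kappa$. Write $\delta=\delta_\star$ and $\varphi=\varphi_\star$. By appending idle calls, we may also assume that the method makes exactly $k$ solves and $\ell$ products. Put $N=k+\ell+1$ and fix $\eta\in(0,1)$. Let
$$W_0=\mathrm{diag}(s^{-1},s),\qquad v=\big(\sqrt{s/2},\ 1/\sqrt{2s}\big),$$
so that $v^*W_0v=1$ and $\|v\|_2^2=\|W_0v\|_2^2=1/\delta$.

*The links.* Set $t_1=1$ and $t_{N+1}=0$. For $1\le j<N$, set $t_{j+1}=(1-\eta)\varphi^2t_j$ if the $j$th call is a solve, and $t_{j+1}=(1-\eta)t_j$ if it is a product. For $j\ge1$ define
$$y_j=(\delta-\mathrm i)t_j,\qquad p_j=\sqrt{t_j-t_{j+1}}\;v,\qquad q_j=\mathrm iW_0p_j .$$
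For the initial link define
$$y_0=0,\qquad p_0=\sqrt\eta\,v,\qquad q_0=\eta^{-1/2}(\eta\delta+y_1)W_0v .$$
The numbers $g_j=y_j-y_{j+1}+p_j^*q_j$ are positive, since $g_0=\eta\delta$ and $g_j=\delta(t_j-t_{j+1})$ for $j\ge1$. For $j\ge1$, the inequality required in Lemma 3.1(b) is
$$\sqrt{1+\delta^2}\,(t_j+t_{j+1})<(\delta+\delta^{-1})(t_j-t_{j+1}).$$
This is equivalent to
$$\frac{t_{j+1}}{t_j}<\frac{\sqrt{1+\delta^2}-\delta}{\sqrt{1+\delta^2}+\delta}=\varphi^2 .$$
We can therefore give $Q_j$ property (b), with the requested shift, if the $j$th call is a solve. If it is a product, we give $Q_j$ property (a). The links $Q_0$ and $Q_N$ only need to satisfy (12).

*The embedding.* We choose $J=[J_0,\dots,J_N]$ with $J_j\in\mathbb C^{n\times2}$. Each column has the form $(e+\mathrm ie')/\sqrt2$, and all the real vectors $e,e'$ used are orthonormal. The first column of $J_j$ is supported in the first $n/2$ coordinates and the second column in the last $n/2$. Then
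$$J^*J=I,\qquad J^TJ=0,\qquad WJ_j=J_jW_0 .$$
Define the real symmetric positive semidefinite matrix $T$ and the right-hand side by
$$T=JSJ^*+\overline{JSJ^*},\qquad b=J_0(W_0p_0+\mathrm iq_0).$$
By Lemma 3.2, $T\sum_jJ_jp_j=\sum_jJ_jq_j$. Since $W_0p_j+\mathrm iq_j=0$ for $j\ge1$, the solution of (1) is $x_\star=\sum_jJ_jp_j$.

*The order of the choices.* We fix $J_0$ and $Q_0$, and hence $b$, before the method starts. When the method presents its $j$th call, we fix $t_{j+1}$, $Q_j$ and $J_j$. The real vectors of $J_j$ are taken orthogonal to the real and imaginary parts of all vectors presented so far, including the current one. At the end we fix $Q_N$ and choose $J_N$ in the same way, treating the output $x$ as one more presented vector. This needs at most $2(N+1)+2N\le n/2$ dimensions in each half of the coordinates.

Let $u$ be the vector of the $j$th call, and let $F(\lambda)=\lambda$ or $F(\lambda)=(\beta+\lambda)^{-1}$ according to its type. The correct answer is
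$$F(T)u=JF(S)J^*u+\overline{JF(S)J^*\bar u}+F(0)\big(u-JJ^*u-\overline{JJ^*\bar u}\big).$$
However the construction continues, $J^*u$ and $J^*\bar u$ vanish in the blocks $j,\dots,N$. By Lemma 3.2, the answer is determined by $J_0,\dots,J_j$ and $Q_0,\dots,Q_j$. It can thus be given at the time of the call, and all answers agree with the final $T$.

*The error.* We have $J_N^*x=0$, and the range of $J_N$ is invariant under $W$. Hence
$$\|x-x_\star\|_2^2\ge\|p_N\|_2^2=t_N/\delta,\qquad \|x-x_\star\|_W^2\ge p_N^*W_0p_N=t_N,$$
where $t_N=(1-\eta)^{k+\ell}\varphi^{2k}$. On the other hand,
$$\|x_\star\|_2^2=\frac{1+\eta}\delta,\qquad\|x_\star\|_W^2=1+\eta,\qquad\|x_\star\|_T^2=\sum_jp_j^*q_j=\sum_jg_j=\delta(1+\eta).$$
Taking $\eta$ small enough completes the proof. □

**Corollary 3.1** *Let $k,\ell,n,\gamma_{\min},\gamma_{\max}$ be as in Theorem 3.1. Then*
$$\frac{\varphi_\star^k}{\sqrt{1+\delta_\star^2}}\le\inf\ \sup\ \frac{\|x-x_\star\|_W}{\|x_\star\|_{W+\delta_\star T}}\le\varphi_\star^k .$$
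*The infimum is over real-shift methods of type $(k,\ell)$. The supremum is over systems (1) with $\mathrm{sp}(W)\subset[\gamma_{\min},\gamma_{\max}]$ and $b\ne0$.*

*Proof* The lower bound follows from Theorem 3.1. For the upper bound, apply (7) with $\alpha=\alpha_\star$, $s=\sqrt\kappa$ and $x^{(0)}=0$. No product with $T$ is needed, because the first equation of (5) supplies $Tx^{(k+1)}$, from which $Tz_0^{(k+1)}$ is updated. □

The two bounds differ by a factor of at most $\sqrt2$, which tends to $1$ as $\kappa\to\infty$.

## 4 An unconditionally convergent variant

AMHSS1 relies on the enclosure (4), while MHSS converges without spectral information. The same averaging improves (2) without giving up this property.

For $\nu\in(0,1)$, let $d_1=(1-\mathrm i\nu)/(1+\mathrm i\nu)$ and $d_2=\mathrm id_1$, so that $d_1A=d_1W+d_2T$. In this section we put $r_j=(d_j-1)/(d_j+1)$, that is,
$$r_1=-\mathrm i\nu,\qquad r_2=\mathrm i\,\frac{1-\nu}{1+\nu}.$$

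**The AMHSS2 iteration method.** Fix $\alpha>0$ and arbitrary $u^{(0)},z_1^{(0)},z_2^{(0)}\in\mathbb C^n$. For $k\ge0$ compute
$$\begin{cases}(\alpha I+W)x^{(k+\frac12)}=u^{(k)}+(1-d_1)Wz_1^{(k)},\\ u^{(k+\frac12)}=2\alpha x^{(k+\frac12)}-u^{(k)}+d_1b,\\ (\alpha I+T)x^{(k+1)}=u^{(k+\frac12)}+(1-d_2)Tz_2^{(k)},\\ u^{(k+1)}=2\alpha x^{(k+1)}-u^{(k+\frac12)}+d_1b,\\ z_1^{(k+1)}=r_1z_1^{(k)}+(1-r_1)x^{(k+\frac12)},\\ z_2^{(k+1)}=r_2z_2^{(k)}+(1-r_2)x^{(k+1)}.\end{cases} \tag{14}$$

**Theorem 4.1** *Let $W$ and $T$ be as in (1), let $\alpha>0$ and $\nu\in(0,1)$, and put $\mu=\max_{\lambda\in\mathrm{sp}(W)}|\alpha-\lambda|/(\alpha+\lambda)$. Let $\tau$ be the positive zero of*
$$\pi(t)=t^2-\mu(1-\nu)t-\nu .$$
*Then the spectral radius of the AMHSS2 iteration matrix, which acts on $(u,z_1,z_2)$, is at most*
$$\max\Big\{\frac{1-\nu}{1+\nu},\ \tau\Big\}<1. \tag{15}$$
*In particular, $x^{(k)}\to x_\star$ for all initial vectors.*

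*Proof* Substitution shows that $u=(\alpha I+d_1W)x_\star$, $z_1=z_2=x_\star$ is a fixed point of (14), at which both solves return $x_\star$. Since $\pi(1)=(1-\nu)(1-\mu)>0$ and $\pi(\sqrt\nu)\le0$, we have $\nu<\tau<1$. It therefore suffices to show that every eigenvalue $\zeta$ with $|\zeta|>\max\{|r_1|,|r_2|\}$ satisfies $|\zeta|\le\tau$.

Let $(u,z_1,z_2)$ be a corresponding eigenvector. Run one step of (14) from it with $b=0$, and let $x_1,x_2$ be the results of the two solves and $u'$ the intermediate value of $u$. Then $z_j=(1-r_j)x_j/(\zeta-r_j)$. Put $v_j=r_j/\zeta$, so that $|v_j|<1$. Using $(1-d_j)(1-r_j)=-2r_j$, we find
$$\Big(\alpha I+\frac{1+v_1}{1-v_1}W\Big)x_1=u,\qquad\Big(\alpha I+\frac{1+v_2}{1-v_2}T\Big)x_2=u' .$$
Both matrices are nonsingular, because $(1+v_j)/(1-v_j)$ has positive real part. Thus $u=0$ would force the whole eigenvector to vanish, and so $u\ne0$. From $u'=2\alpha x_1-u$ and $\zeta u=2\alpha x_2-u'$ we obtain
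$$\zeta u=F_2(T)F_1(W)u,\qquad F_j(\lambda)=\frac{C(\lambda)-v_j}{1-v_jC(\lambda)},\qquad C(\lambda)=\frac{\alpha-\lambda}{\alpha+\lambda}.$$
For $\lambda\ge0$,
$$1-|F_j(\lambda)|^2=\frac{(1-C(\lambda)^2)(1-|v_j|^2)}{|1-v_jC(\lambda)|^2}.$$
Hence $\|F_2(T)\|_2\le1$ and $\|F_1(W)\|_2\le(\mu+|v_1|)/(1+\mu|v_1|)$. As $|v_1|=\nu/|\zeta|$, we conclude that
$$|\zeta|\le\frac{\mu|\zeta|+\nu}{|\zeta|+\mu\nu}.$$
This says that $\pi(|\zeta|)\le0$, so $|\zeta|\le\tau$. □

**Corollary 4.1** (i) *For $\nu=1/5$, the bound (15) is smaller than $\sigma(\alpha)$ for every $\alpha>0$ and every $W$.*

(ii) *For $\kappa>1$, $\alpha=\alpha_\star$ and $\nu=\kappa^{-1/2}$, the bound (15) equals $1-2\kappa^{-1/2}+O(\kappa^{-1})=\varphi_\star+O(\kappa^{-1})$ as $\kappa\to\infty$.*

*Proof* (i) Write $\sigma=\sigma(\alpha)$. By (2), $\sigma^2=(1+\mu^2)/2$, so $\sigma>2/3=(1-\nu)/(1+\nu)$. Also $10\,\pi(\sigma)=3+5\mu^2-8\mu\sigma$. This is positive because
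$$(3+5\mu^2)^2-64\mu^2\sigma^2=(1-\mu^2)(9+7\mu^2)>0 .$$
Hence $\tau<\sigma$.

(ii) Here $\mu=(1-\nu)/(1+\nu)$ and $\pi(\mu)=\nu(\mu^2-1)<0$, so the maximum in (15) is $\tau$. The other zero of $\pi$ is $-\nu/\tau$. Therefore
$$(1-\tau)\Big(1+\frac\nu\tau\Big)=\pi(1)=\frac{2\nu(1-\nu)}{1+\nu},$$
which gives the expansion. □

If the spectral estimates used in (ii) are wrong, AMHSS2 still converges by Theorem 4.1.

## 5 Implementation aspects

In (5), the terms containing $E_1$ and $E_2$ combine into one product with $W$ and some vector updates. A step of AMHSS1 therefore costs this product and one solve with the real positive definite matrix $\alpha I+T$. Only one Cholesky factor is stored. AMHSS2 uses the same two factors as MHSS, and the vectors $Wz_1$ and $Tz_2$ can be updated from the right-hand sides of its solves. As in MHSS, the right-hand sides are complex.

Both methods can be preconditioned by replacing $I$ with a real symmetric positive definite $V$. Applying Theorems 2.1 and 4.1 to $V^{-1/2}AV^{-1/2}$ shows that their bounds hold with $\mathrm{sp}(V^{-1}W)$ in place of $\mathrm{sp}(W)$. Hence they improve the preconditioned form of (2) for every $V$. For $V=W$, AMHSS1 has the factor $\sqrt2-1$. This is the Chebyshev factor for the segment from $1$ to $\mathrm i$, so we claim nothing new in that special case.

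Table 1 lists values of the formulas above. They are not results of numerical experiments.

**Table 1** Bounds on the convergence factor per step for $\alpha=\alpha_\star$

| Method | Solves per step | $\kappa=1$ | $\kappa=10$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|---|---|
| MHSS | two real | 0.7071 | 0.7968 | 0.9136 | 0.9901 |
| AMHSS2, $\nu=1/5$ | two real | 0.6667 | 0.7009 | 0.8814 | 0.9868 |
| AMHSS1 | one real | 0.4142 | 0.5785 | 0.8214 | 0.9802 |
| HSS | one real, one complex | 0 | 0.5195 | 0.8182 | 0.9802 |

## 6 Concluding remarks

When the extreme eigenvalues of $W$ are known and $T$ is an arbitrary positive semidefinite matrix, the optimal dimension-independent factor of deterministic real-shift methods is exactly $\varphi_\star$ per solve with $T$. AMHSS1 attains it. AMHSS2 improves the MHSS bound for every shift and keeps unconditional convergence. The gain over MHSS is a constant factor in the work, and Theorem 3.1 shows that no further gain in the convergence factor is possible within this class.

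These are worst-case statements for exact solves. AMHSS1 has spectral radius $\varphi$ for every $T$, so other methods can be faster on particular matrices or with further information about $T$. The lower bound does not cover randomized methods, complex shifts of $T$, or solves with combinations of $W$ and $T$.
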